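# DENSITY ESTIMATION WITH LEE–YANG MEASUREMENT ERROR OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meister (2006) estimated a density whose Fourier transform has modulus of exact order $|t|^{-\beta}$, $\beta>1$, for $|t|\ge T$, from one sample with normal errors of unknown, bounded variance. When $\beta$ is unknown, his rates carry powers of $\ln\ln n$. We show that these rates, powers included, are the minimax rates of a problem with a nonparametric error class. The error may have any sub-Gaussian law with known mean and bounded variance whose characteristic function has only real zeros, all at least a fixed distance from $[-T,T]$. Our lower bounds need a mild nondegeneracy condition on the target class. The main one already holds when a known normal error is perturbed by a sum of uniform errors with vanishing variance. The upper bound is attained without knowledge of $\beta$ or of the variance bound. If symmetric, uniformly sub-Gaussian errors may also have non-real zeros of modulus at least $R$, identifiability is lost. For large $R$, the order of the minimax risk is then obtained by replacing $\ln n$ with $\min(\ln n,R^2)$.

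*Key words and phrases:* Blind deconvolution, errors-in-variables, Lee–Yang property, minimax lower bounds, zeros of characteristic functions.

## 1. Introduction

In density deconvolution one observes

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\ldots,n,$$

where all summands are independent, the $X_j$ have density $f$, and the errors $\varepsilon_j$ have law $g$. The aim is to estimate $f$. We write $h=f*g$ for the density of the data and $\psi_f,\psi_g,\psi_h$ for the characteristic functions. The mean of the error is known, and we take it to be zero.

The classical theory (Carroll and Hall (1988), Fan (1991)) takes $g$ as given. An unknown $g$ can be learned from a sample of errors (Neumann (1997), Johannes (2009)), from replicates (Li and Vuong (1998)), or from dependence between the coordinates of a multivariate signal (Gassiat, Le Corff and Lehéricy (2022)).

With a single univariate sample, most results allow one unknown error parameter. This is a scale in Butucea and Matias (2005), Meister (2006) and Schwarz and Van Bellegem (2010), and a stable index in Butucea, Matias and Pouet (2008). Nonparametric error classes appear in Meister (2007), where $f$ has compact support and $\psi_g$ is known near the origin. They also appear in Delaigle and Hall (2016), where $g$ is symmetric and $f$ is recovered from its phase, so that symmetric targets are excluded.

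Our starting point is the class of Meister (2006),

$$\mathcal F=\{f\text{ density}:\ C_1|t|^{-\beta}\le|\psi_f(t)|\le C_2|t|^{-\beta}\text{ for }|t|\ge T\},\tag{1}$$

with $C_2>C_1>0$, $\beta>1$ and $T>0$. For $\mathrm N(0,\sigma^2)$ errors with unknown $\sigma\le\sigma_0$, his Theorem 3 bounds the mean integrated squared error (MISE) by a constant times

| | $\beta<2.5$ | $\beta>2.5$ | $\beta=2.5$ |
|---|---|---|---|
| (i) | $(\ln n)^{0.5-\beta}$ | $(\ln n)^{-2}$ | $(\ln\ln n)(\ln n)^{-2}$ |
| (ii) | $(\ln\ln n)^{2\beta-1}(\ln n)^{0.5-\beta}$ | $(\ln\ln n)^4(\ln n)^{-2}$ | $(\ln\ln n)^5(\ln n)^{-2}$ |

Row (i) applies when $\beta$ and $C_1$ are known, and row (ii) when they are not.

We ask how far the normality assumption can be relaxed while $\mathcal F$ is left unchanged. Among sub-Gaussian laws, the normal ones are those whose characteristic function has no zeros in the complex plane. It is therefore natural to enlarge the model by admitting zeros. Fix $\tau>T$. For $0<R\le\infty$, let $\mathcal G_R$ be the class of symmetric laws $g$ such that

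$$\begin{gathered}\int e^{sx}g(dx)\le e^{\sigma_0^2s^2/2}\quad\text{for all real }s,\\ \text{every zero }z\text{ of }\psi_g\text{ with }|z|<R\text{ is real and has }|z|\ge\tau.\end{gathered}\tag{2}$$

The main case is $R=\infty$. Sub-Gaussian laws with only real zeros form the Lee–Yang class of Newman (1975). Every centred law in that class satisfies

$$\psi_g(z)=e^{-\gamma z^2/2}\prod_j\Big(1-\frac{z^2}{z_j^2}\Big),\qquad \operatorname{Var}(g)=\gamma+2\sum_jz_j^{-2},\tag{3}$$

with $\gamma\ge0$ and $z_j>0$; see Bobkov, Chistyakov and Götze (2023, Section 4). Hence, for $R=\infty$, symmetry is automatic and the first line of (2) amounts to $\operatorname{Var}(g)\le\sigma_0^2$. Subject to the bounds $\sigma_0$ and $\tau$, the class $\mathcal G_\infty$ contains all sums of independent normal, uniform and symmetric beta errors. The number, types and scales of the summands are unknown.

We prove that row (ii) gives the minimax rates over $\mathcal F\times\mathcal G_\infty$, provided $\mathcal F$ satisfies the nondegeneracy condition (11) below. Thus Meister's rates extend to an infinite-dimensional error class, and there none of the exponents $2\beta-1$, $4$ and $5$ can be lowered, even if all constants of the model are known. For exactly normal errors, the same estimator attains row (i). We also determine the order of the minimax risk for large finite $R$. We know of no earlier minimax rates for these error classes.

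Reading a blur from the zeros of a spectrum is an old idea in image processing (Cannon (1976)). Deconvolution with a known $\psi_g$ that has zeros is treated by Hall and Meister (2007) and Belomestny and Goldenshluger (2021). In the present problem the zeros do not determine the error, because of the normal factor in (3). They may also cluster and have high multiplicity. Moreover, the least favourable errors have no zeros at all in the frequency range that the data resolve.

## 2. Estimation and Lower Bounds

Put

$$\rho(\omega)=\begin{cases}\omega^{1-2\beta},&\beta<2.5,\\ \omega^{-4}\ln\omega,&\beta=2.5,\\ \omega^{-4},&\beta>2.5,\end{cases}\tag{4}$$

and

$$K_n=\min\{R/5,\ \sqrt{\ln n}/4\},\qquad \omega_n=K_n/\ln K_n.\tag{5}$$

For $R=\infty$, row (i) is the order of $\rho(K_n)$ and row (ii) is the order of $\rho(\omega_n)$.

We begin with the estimator. Let $\hat\psi_n(t)=n^{-1}\sum_je^{itY_j}$ and $\|\psi\|_*^2=\pi^{-1}\int|\psi(t)|^2(1+t^2)^{-1}dt$. For an integer $m\ge2$, let $\mathcal M_m$ be the set of pairs $(f,g)$ such that

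- $g\in\mathcal G_R$ with $\sigma_0=m$;
- $f$ satisfies (1) with $C_1=1/m$, $C_2=m$, $T=T_m:=\tau(1-1/m)$ and some exponent in $(1,m]$.

These sets increase with $m$. In each nonempty $\mathcal M_m$ fix a sequence of pairs whose products $\psi_f\psi_g$ are $\|\cdot\|_*$-dense among all such products. Take the smallest $m\le\ln n$ whose sequence contains a pair with

$$\|\psi_f\psi_g-\hat\psi_n\|_*\le2n^{-1/4},\tag{6}$$

and let $(\hat f_n,\hat g_n)$ be the first such pair. If there is none, let $\hat f_n$ be the standard normal density. The estimator is measurable and uses only $\tau$ and $R$. It serves to establish the rates; we make no claim about computing it.

Three lemmas are needed. The first is a local form of (3). Zeros are always counted with multiplicity.

**Lemma 1.** *Let $g\in\mathcal G_R$ and $1\le K\le R/5$, and let $z_j$ be the zeros of $\psi_g$ in $(0,4K]$. Then, for $|z|\le3K$,*

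$$\psi_g(z)=e^{H(z)}\prod_j\Big(1-\frac{z^2}{z_j^2}\Big),\qquad|H(z)|\le C|z|^2,\qquad\sum_jz_j^{-2}\le C.\tag{7}$$

*Here $H$ is even, analytic and real on the real axis, and $C$ depends only on $\sigma_0$.*

Suppose that two pairs $(f_1,g_1)$ and $(f_2,g_2)$ explain the data. Then (1) bounds the ratio $\psi_{g_1}/\psi_{g_2}$ wherever these functions are not too small. The next lemma shows that such a ratio must be close to one at low frequencies.

**Lemma 2.** *For $A\ge1$ there are constants $C$ and $K_0$, depending only on $\sigma_0,\tau,A$, with the following property. Let $K_0\le K\le R/5$, $1\le L\le A\ln K$, $g_1,g_2\in\mathcal G_R$ and $u=\ln|\psi_{g_1}/\psi_{g_2}|$. Suppose that, for $t\in[-K,K]$ outside a set of measure at most $e^{-K}$,*

$$|\psi_{g_1}(t)\psi_{g_2}(t)|\ge e^{-K^2}\quad\Longrightarrow\quad|u(t)|\le L.\tag{8}$$

*Put $\omega=K/\ln K$. Then, for $t\in[-\omega,\omega]$ outside a set of measure at most $CK^{-8}$,*

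$$\psi_{g_1}(t)\psi_{g_2}(t)\ge e^{-K^2}\qquad\text{and}\qquad|u(t)|\le CL\,t^2/\omega^2.\tag{9}$$

The third lemma shows that the passage from $K$ to $K/\ln K$ cannot be avoided.

**Lemma 3.** *Let $0<\lambda\le1$, $0<\theta\le e^{-6}/3$ and $K\ge e^9$. Put $D=\lfloor(\ln K)/9\rfloor$ and $b=\theta D/K$. There are laws $p_1,p_2$ of finite sums of independent centred uniform variables, each law having variance at most $1/K$, such that*

$$\psi_{p_2}(t)=\psi_{p_1}(t)\exp\{\lambda(\cos bt-1)+r(t/K)\},\qquad|t|\le3K.\tag{10}$$

*The function $r$ is even, analytic and real on the real axis, and $|r(z)|\le2\theta^2|z|^2$ for complex $|z|\le3$.*

We now state the upper bounds. The norm $\|\cdot\|$ is that of $L_2(\mathbb R)$. Constants may depend on $\beta,C_1,C_2,T,\tau,\sigma_0$, but not on $n$ or $R$.

**Theorem 1.** *There are $C$ and $K_0$ such that, whenever $K_n\ge K_0$,*

$$\sup_{g\in\mathcal G_R}\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\hat f_n-f\|^2\le C\rho(\omega_n).$$

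*In particular, for $R=\infty$ the estimator attains the rates of row (ii).*

**Theorem 2.** *For $R=\infty$ and large $n$, the same estimator satisfies*

$$\sup_{0<\sigma\le\sigma_0}\sup_{f\in\mathcal F}\mathrm E_{f,\mathrm N(0,\sigma^2)}\|\hat f_n-f\|^2\le C\rho(\sqrt{\ln n}).$$

*These are the rates of row (i).*

Since $\hat f_n$ does not use $\sigma_0$, both theorems give semi-uniform rates in the sense of Meister (2006) when no bound on the variance is available. The constants then depend on $g$.

For the lower bounds we assume that

$$\text{some }f_0\in\mathcal F\text{ satisfies }\ \inf_{|t|\ge T}|t|^\beta|\psi_{f_0}(t)|>C_1.\tag{11}$$

Given $\beta$, $C_2$ and $T$, this excludes at most one of the values of $C_1$ for which $\mathcal F$ is nonempty. It holds if $T^\beta\ge C_2(\beta+1)$, and hence under the condition $(T/e)^\beta\ge C_2$ of Meister's Theorem 4. Indeed, as in the proof of his Theorem 1, Pólya's criterion then applies to the continuous even function that equals $1$ at zero, is linear on $[0,T]$ and equals $C_2t^{-\beta}$ afterwards.

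**Theorem 3.** *Assume (11) and fix $0<s<\sigma_0$. Let $\mathcal U_n$ consist of the laws $\mathrm N(0,s^2)*p$, where $p$ is the law of a finite sum of independent centred uniform variables and $\operatorname{Var}(p)\le(\ln n)^{-1/2}$. There is $c>0$, which may also depend on $s$, such that for large $n$ we have $\mathcal U_n\subset\mathcal G_\infty$ and every estimator $\tilde f_n$ satisfies*

$$\sup_{g\in\mathcal U_n}\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\tilde f_n-f\|^2\ge c\,\rho\Big(\frac{\sqrt{\ln n}}{\ln\ln n}\Big).$$

*Consequently row (ii) gives the minimax rates over $\mathcal F\times\mathcal G_\infty$.*

In Meister (2006), the difference between the two rows comes from not knowing $\beta$ and $C_1$. Theorem 2 shows that this ignorance does not force it. Theorem 3 shows that the same difference is forced by a vanishing uncertainty about the shape of the error.

The last theorem shows what is lost when the zeros need not be real.

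**Theorem 4.** *Assume (11). For every finite $R$, the density $f$ is not identifiable in $\mathcal F\times\mathcal G_R$. Moreover, there are positive $c,C,K_0$ such that, for all $n$ and all $R\le\infty$ with $K_n\ge K_0$,*

$$c\,\rho(\omega_n)\le\inf_{\tilde f_n}\sup_{g\in\mathcal G_R}\sup_{f\in\mathcal F}\mathrm E_{f,g}\|\tilde f_n-f\|^2\le C\rho(\omega_n).$$

So the rates of row (ii) hold over $\mathcal G_{R_n}$ if and only if $\liminf R_n/\sqrt{\ln n}>0$.

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $\ln^-x=\max(0,-\ln x)$.

We use a standard bound for harmonic measure in the half-disc $\{|z|<r,\ \operatorname{Im}z>0\}$. Seen from $z=x+iy$ with $|z|\le r/2$, it has density at most $y/[\pi((t-x)^2+y^2)]$ on the diameter and at most $Cy/r^2$ on the semicircle. The first bound follows by comparison with the half-plane, and the second by reflecting the Poisson kernel of the disc.

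Let $\Phi$ be analytic on the closed half-disc with $|\Phi|\le aB$, where $B\ge1$. Suppose that $|\Phi|\le a$ on the diameter outside a set $E$. The two-constants theorem (Ransford (1995, Section 4.3)) then gives

$$|\Phi(z)|\le aB^{p(z)},\qquad p(z)=\frac{Cy}{r}+\frac1\pi\int_E\frac{y\,dt}{(t-x)^2+y^2},\qquad|z|\le\frac r2,\ y>0.\tag{12}$$

**Proof of Lemma 1.** By (2), $\psi_g$ is entire and $|\psi_g(z)|\le e^{\sigma_0^2|z|^2/2}$. Let $P$ be the finite product in (7). Since $|P|\ge1$ on $|z|=8K$, the entire function $\psi_g/P$ is bounded by $e^{32\sigma_0^2K^2}$ on $|z|\le8K$.

This function has no zeros in $|z|\le4K$. There it equals $e^H$, where $H$ is even, real on the real axis, and $H(0)=0$. The Borel–Carathéodory inequality gives $|H|\le CK^2$ on $|z|\le3K$, and Schwarz's lemma gives $|H(z)|\le C|z|^2$. Comparing second derivatives at zero yields $2\sum z_j^{-2}=\operatorname{Var}(g)+H''(0)\le C$. ∎

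**Proof of Lemma 2.** Throughout, $K$ is large. Put $Q=\psi_{g_1}/\psi_{g_2}$ and $U=-\ln|\psi_{g_1}\psi_{g_2}|$, so that $U\ge0$ on the real axis. Let $Z$ be the multiset of zeros of $\psi_{g_1}\psi_{g_2}$ in $[-4K,4K]$, and let $d(z)=\min\{K,\operatorname{dist}(z,Z)\}$. By Lemma 1, $\sum_{\zeta\in Z}\zeta^{-2}\le C$. Hence $Z$ has at most $CK^2$ elements, and

$$|\psi_{g_i}'(z)/\psi_{g_i}(z)|\le CK^2/d(z),\qquad|z|\le2K.\tag{13}$$

We use the scales

$$\eta_1=K^{-20},\qquad\eta_2=K^{-26-6A},\qquad\epsilon=K^{-5}\eta_2,\qquad\Delta=K/(\ln K)^3.$$

*Step 1: the set on which (8) gives no information.* For $|t|\le K$, Lemma 1 gives

$$U(t)\le Ct^2+\sum_{\zeta\in Z,\,\zeta>0}\ln^-|1-t^2/\zeta^2|.$$

The integral of a summand against $t^{-2}dt$ is at most $C/\zeta$, and $\sum1/\zeta\le4K\sum\zeta^{-2}$. A summand is at most $2t^2/\zeta^2$ if $|t|\le\zeta/2$. It is at most $\ln(4K/\epsilon)\le C(t^2/\zeta^2)\ln K$ if $|t|>\zeta/2$ and $d(t)\ge\epsilon$. Therefore

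$$\int_{-K}^K\frac{U(t)}{t^2}dt\le CK,\qquad U(t)\le Ct^2\ln K\quad\text{if }|t|\le K,\ d(t)\ge\epsilon.\tag{14}$$

Define the closed symmetric sets

$$E_0=\{|t|\ge K\}\cup\{|t|\le K:\ d(t)\ge\epsilon,\ U(t)\ge K^2/2\},\qquad E=\{t:\operatorname{dist}(t,E_0)\le2\Delta\}.$$

By (14), $E\subset\{|t|\ge2K_1\}$, where $K_1=cK/\sqrt{\ln K}$.

If $t\notin E_0$ and $d(t)\ge\epsilon$, then (8) is valid at some point within $2e^{-K}$ of $t$. By (13), $U$ and $u$ differ by at most $1$ between the two points. Hence

$$|u(t)|\le2L\qquad\text{if }t\notin E_0,\ d(t)\ge\epsilon.\tag{15}$$

We claim that

$$\int_Et^{-2}dt\le C/K.\tag{16}$$

The part $|t|\ge K-2\Delta$ clearly obeys this bound. For any other $t'\in E$, choose $t\in E_0$ with $|t-t'|\le2\Delta$. Let $q(t')$ be the number of elements of $Z$ within $2\Delta\ln K$ of $t'$. By Lemma 1,

$$U(t)-U(t')\le CK\Delta+\sum_{\zeta\in Z}\ln\Big(1+\frac{2\Delta}{|t-\zeta|}\Big)\le\frac{CK^2}{\ln K}+Cq(t')\ln K.$$

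The second inequality follows by splitting the sum at $|t-\zeta|=\Delta\ln K$ and using $d(t)\ge\epsilon$. Thus $K^2/4\le U(t')+Cq(t')\ln K$.

Integrate this against $(t')^{-2}dt'$ over the remaining part of $E$. Since $\int q\le CK^2\Delta\ln K$, the right side contributes at most $CK+CK_1^{-2}K^2\Delta(\ln K)^2\le CK$. This proves (16).

*Step 2: away from $E_0$, the zeros of the two functions can be paired.* Let $x$ be real with $\operatorname{dist}(x,E_0)>1$. In the upper half-disc of radius $1$ about $x$, the function $u$ is harmonic and has only finitely many logarithmic singularities on the boundary. It is therefore the integral of its boundary values against harmonic measure. By Lemma 1,

$$|u(z)|\le CK^2\ln K+\sum_{\zeta\in Z}\ln^-|z-\zeta|.$$

So the integral of $|u|$ over the semicircle is at most $CK^2\ln K$. The part of the diameter where $d<\epsilon$ has measure at most $CK^2\epsilon$, and the integral of $|u|$ over it is at most $CK^4\epsilon\ln K$. On the rest of the diameter (15) applies. Using $u(\bar z)=u(z)$, we obtain for $k=1,2$

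$$|u(x\pm i\eta_k)|\le2L+CK^4\epsilon\eta_k^{-1}\ln K+C\eta_kK^2\ln K\le3L.$$

Let $W_k=\bigcup_{\zeta\in Z}[\zeta-K^3\eta_k,\zeta+K^3\eta_k]$. Its total length is at most $CK^5\eta_k$. Call a component $J$ of $W_1$ *regular* if $\operatorname{dist}(J,E_0)>1$. For such a $J$, let $\Gamma$ be the boundary of the rectangle $J\times[-\eta_1,\eta_1]$. Let $\Gamma'$ be the union of the boundaries of the rectangles $J'\times[-\eta_2,\eta_2]$, where $J'$ runs through the components of $W_2$ inside $J$.

We have just shown that $|u|\le3L$ on all horizontal sides. On a vertical side, $d\ge K^3\eta_k$, so $u$ varies by at most $C/K$ by (13). With (15), this gives $e^{-3L}\le|Q|\le e^{3L}$ on $\Gamma\cup\Gamma'$.

Let $S$ be the sum of the principal parts of $Q$ at its poles in $J$. The contour $\Gamma'$ has length at most $CK^5\eta_2$ and lies at distance at least $\eta_1/2$ from $\Gamma$. For $z\in\Gamma$, therefore,

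$$|S(z)|=\Big|\frac1{2\pi i}\oint_{\Gamma'}\frac{Q(w)}{z-w}dw\Big|\le CK^{-1-6A}e^{3L}<e^{-3L}\le|Q(z)|.$$

(This is the estimate behind Painlevé's theorem on removable singularities.) It follows that $Q$ and $Q-S$ have the same winding number along $\Gamma$. That number is nonnegative, because $Q-S$ has no poles inside $\Gamma$. So $J$ contains at least as many zeros of $\psi_{g_1}$ as of $\psi_{g_2}$. Exchanging the indices shows that the two numbers are equal.

The regular components are placed symmetrically, and none contains $0$. Within each positive one, pair the zeros $a_j$ of $\psi_{g_1}$ with the zeros $b_j$ of $\psi_{g_2}$. Then $|a_j-b_j|\le CK^{-15}$. Put

$$\Pi(z)=\prod_j\frac{1-z^2/a_j^2}{1-z^2/b_j^2}=\prod_j\Big(1+\frac{z^2(a_j^2-b_j^2)}{a_j^2(b_j^2-z^2)}\Big).$$

At a real $t$, the $j$th factor differs from $1$ by at most $3t^2a_j^{-2}|a_j-b_j|/d(t)$. Since $\sum a_j^{-2}\le C$,

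$$\Pi(t)>0\quad\text{and}\quad|\ln\Pi(t)|\le Ct^2K^{-5}\qquad\text{if }|t|\le K,\ d(t)\ge K^{-10}.\tag{17}$$

*Step 3: the logarithmic derivative of the reduced ratio.* Put $Q^*=Q/\Pi$, $G=(Q^*)'/Q^*$ and $v=\ln|Q^*|$. All zeros and poles of $Q^*$ in $|z|\le4K$ are real and lie within distance $2$ of $E_0$. By Lemma 1,

$$|G(z)|\le CK^2\quad\text{if }|z|\le2K\text{ and either }|\operatorname{Im}z|\ge1\text{ or }\operatorname{dist}(z,E_0)\ge3.\tag{18}$$

Every real $t$ is within $CK^{-8}$ of a real point where $d\ge K^{-10}$. Hence (15), (17) and (18) give

$$|v(t)|\le3L\qquad\text{if }\operatorname{dist}(t,E_0)\ge4.\tag{19}$$

Let $t\notin E$ be real. The function $V(z)=v(t)+\int_t^zG$ is analytic on $|z-t|\le\Delta$. It equals $v$ on the real diameter and is bounded by $3LK^4$ on the disc. By (19), (12) with an empty exceptional set, and reflection, $|V|\le CL$ on $|z-t|\le\Delta/\ln K$. Cauchy's estimate yields

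$$|G(t+iy)|\le\Lambda:=CL(\ln K)^4/K\qquad\text{if }t\notin E,\ |y|\le1.\tag{20}$$

Now apply (12) to $G(\cdot+i)$ on the half-disc of radius $K$ about $0$. By (18) and (20) we may take $a=\Lambda$, $B=K^4$ and the exceptional set $E$. If $|z|\le K_1$, then $|t-x|\ge|t|/2$ for $t\in E$, so (16) gives $p(z)\le Cy/K$. Together with (20), which covers heights up to $1$, this shows that for some constant $C_*$

$$|G(z)|\le\Lambda\exp(C_*\operatorname{Im}z/\omega),\qquad|z|\le K_1,\ \operatorname{Im}z\ge0.\tag{21}$$

*Step 4: conclusion.* On $|z|\le K_1$ we have $Q^*=e^F$, where $F(z)=\int_0^zG$ is even and equals $v$ on the real axis. By (21), the function $F(z)e^{iC_*z/\omega}$ is bounded by $CL(\ln K)^4$ on the upper half-disc of radius $K_1$. By (19), it is bounded by $3L$ on the diameter.

Since $\omega/K_1\le C/\sqrt{\ln K}$, (12) and reflection give

$$|F(z)|\le3Le^{C_*}\big(C(\ln K)^4\big)^{C/\sqrt{\ln K}}\le CL,\qquad|z|\le\omega.$$

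As $F$ is even and $F(0)=0$, Schwarz's lemma yields $|F(z)|\le CL|z|^2/\omega^2$ on this disc.

Let $|t|\le\omega$ and $d(t)\ge K^{-10}$; this excludes a set of measure at most $CK^{-8}$. By (17), $Q(t)=\Pi(t)e^{F(t)}>0$ and $|u(t)|\le CLt^2/\omega^2$. By (14), $U(t)\le CK^2/\ln K\le K^2$. This proves (9). ∎

**Proof of Lemma 3.** We prescribe the moments of a signed measure, a familiar device in lower bounds (see Lepski, Nemirovski and Spokoiny (1999)). Here the measure sits on the squared widths of the uniform variables, and its weights must be integers. For $|z|<\pi$,

$$\ell(z):=\ln\frac{\sin z}z=-\sum_{k\ge1}c_kz^{2k},\qquad c_k=\frac1k\sum_{j\ge1}(\pi j)^{-2k}\in[25^{-k},1].$$

Put $x_j=j/D$ for $0\le j\le D$, and

$$m_k=\frac{\lambda(-1)^{k+1}D^{2k}}{c_k(2k)!},\qquad1\le k\le D.$$

Then $\sum_k|m_k|\le e^{5D}$. For $1\le j\le D$, write the Lagrange polynomial of the node $x_j$ as

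$$\prod_{0\le i\le D,\ i\ne j}\frac{Dx-i}{j-i}=\sum_{k=1}^Dl_{jk}x^k.$$

Its coefficients satisfy $\sum_k|l_{jk}|\le(2D)^D/(j!(D-j)!)\le(4e)^D$. Set $w_j=\sum_kl_{jk}m_k$. Interpolation reproduces the monomials of degree at most $D$, so

$$\sum_{j=1}^Dw_jx_j^k=m_k\quad(1\le k\le D),\qquad\sum_{j=1}^D|w_j|\le D(4e)^De^{5D}\le e^{9D}.$$

Thus $\sum_jw_j\ell(\sqrt{x_j}z)$ and $\lambda(\cos Dz-1)$ have the same Taylor coefficients up to order $2D$. All later coefficients of either function are at most $e^{9D}$ in modulus. For $|z|\le e^{-6}$, the two functions therefore differ by at most $4e^{9D}|z|^{2D+2}\le|z|^2$.

Choose integers $N_j$ so that each tail sum $N_j+\cdots+N_D$ is a nearest integer to $w_j+\cdots+w_D$. Then $|N_j-w_j|\le1$. Summation by parts gives $|\sum_j(N_j-w_j)x_j^k|\le1/2$ for every $k\ge1$. It follows that

$$r_0(z):=\sum_jN_j\ell(\sqrt{x_j}z)-\lambda(\cos Dz-1)$$

satisfies $|r_0(z)|\le2|z|^2$ for $|z|\le e^{-6}$.

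For each $j$, take $|N_j|$ independent variables uniform on $[-\theta\sqrt{x_j}/K,\theta\sqrt{x_j}/K]$. Assign them to $p_2$ if $N_j>0$ and to $p_1$ if $N_j<0$. Then (10) holds with $r(z)=r_0(\theta z)$. Each of the two variances is at most $(e^{9D}+D)\theta^2/(3K^2)\le1/K$. ∎

**Proof of Theorem 1.** Fix $m$, independent of $R$, such that $\mathcal F\times\mathcal G_R\subset\mathcal M_m$. Write $K=K_n$ and $\omega=\omega_n$. For large $K$ we have $\ln n\ge16K^2\ge m$. Denote the true pair by $(f_1,g_1)$.

Since $\mathrm E\|\hat\psi_n-\psi_{h_1}\|_*^2\le1/n$, the event $\|\hat\psi_n-\psi_{h_1}\|_*>n^{-1/4}$ has probability at most $n^{-1/2}$. By Parseval's identity, $\|\hat f_n\|^2\le C(\ln n)^2$ always. Hence this event contributes at most $C(\ln n)^2n^{-1/2}\le CK^{-4}$ to the MISE.

Outside this event, (6) has a solution in the sequence chosen for $\mathcal M_m$. Hence $(f_2,g_2):=(\hat f_n,\hat g_n)$ lies in $\mathcal M_m$, with some exponent $\beta'\in(1,m]$. Moreover $\|\psi_{h_1}-\psi_{h_2}\|_*\le3e^{-4K^2}$, where $h_i=f_i*g_i$. By Chebyshev's inequality, the set

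$$N=\{t\in[-K,K]:\ |\psi_{h_1}(t)-\psi_{h_2}(t)|>e^{-2K^2}\}$$

has measure at most $e^{-3K^2}$.

Let $u=\ln|\psi_{g_1}/\psi_{g_2}|$. Suppose that $T_m\le|t|\le K$, $t\notin N$ and $|\psi_{g_1}(t)|\ge e^{-K^2}$. Then $|\psi_{h_1}(t)|\ge m^{-1}K^{-m}e^{-K^2}\ge2e^{-2K^2}$, so $|\psi_{h_2}(t)/\psi_{h_1}(t)|\in[1/2,3/2]$. The bounds on $|\psi_{f_1}|$ and $|\psi_{f_2}|$ now give

$$\big|u(t)-(\beta-\beta')\ln|t|\big|\le1+2\ln m.\tag{22}$$

For $|t|\le T_m$, Lemma 1 gives $|u(t)|\le C$, because $|t|/z_j\le1-1/m$. Thus (8) holds outside $N$ with

$$L=C+|\beta-\beta'|\ln K\le(m+1)\ln K.$$

Apply Lemma 2 with $m$ in place of $\sigma_0$. It shows that (9) holds on $[-\omega,\omega]\setminus N'$, where $N'\supset N$ has measure at most $CK^{-8}$.

Choose $t\in[\sqrt K,2\sqrt K]\setminus N'$. At this point (9) gives $|u(t)|\le1$, and then (22) gives $|\beta-\beta'|\ln K\le C$. Consequently $L\le C$ and $\omega^{1-2\beta'}\le C\omega^{1-2\beta}$.

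On $[-\omega,\omega]\setminus N'$ we have $\psi_{g_1}/\psi_{g_2}=e^u$ and $|\psi_{g_2}|\ge e^{-K^2}$. Therefore

$$|\psi_{f_2}-\psi_{f_1}|=\Big|\psi_{f_1}(e^u-1)+\frac{\psi_{h_2}-\psi_{h_1}}{\psi_{g_2}}\Big|\le C|\psi_{f_1}|\frac{t^2}{\omega^2}+e^{-K^2}.$$

On $N'$ the left side is at most $2$. For $|t|>\omega$ it is at most $m(|t|^{-\beta}+|t|^{-\beta'})$. Parseval's identity yields

$$\|f_2-f_1\|^2\le C\omega^{-4}\int_{-\omega}^\omega t^4|\psi_{f_1}(t)|^2dt+CK^{-8}+C\omega^{1-2\beta}\le C\rho(\omega).$$

Since $K^{-4}\le\rho(\omega)$, the theorem follows. ∎

**Proof of Theorem 2.** Keep the notation of the previous proof, with $g_1$ normal, but now put $\omega=K/(4m)$. It suffices to establish (9) for this $\omega$, as the remainder of that proof then applies unchanged.

On $[-2\omega,2\omega]$ we have $\psi_{g_1}\ge e^{-K^2/8}$. By (22) and the bound following it, $|u|\le L$ and hence $|\psi_{g_2}|\ge e^{-K^2/4}$ on this interval outside $N$. Both $\psi_{g_i}$ are Lipschitz with constant $m$, and $N$ has measure at most $e^{-3K^2}$. So $\psi_{g_2}\ge e^{-K^2/2}$ and $|u|\le2L$ on the whole interval.

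In particular $\psi_{g_2}$ has no zero there, and (3) gives

$$u(t)=\alpha_1t^2+\sum_{k\ge2}\alpha_kt^{2k},\qquad\alpha_k\ge0\ \text{ for }k\ge2.$$

Then $12\sum_{k\ge2}\alpha_k\omega^{2k}\le u(2\omega)-4u(\omega)\le10L$. It follows that $|\alpha_1|\omega^2\le3L$, and so $|u(t)|\le4Lt^2/\omega^2$ for $|t|\le\omega$. This is (9). ∎

**Proof of Theorem 3.** The uniform variables allowed in $\mathcal U_n$ have half-widths at most $\sqrt3(\ln n)^{-1/4}$. For large $n$, the zeros of their characteristic functions, which are real, exceed $\tau$ in modulus. Also $s^2+(\ln n)^{-1/2}\le\sigma_0^2$. Hence $\mathcal U_n\subset\mathcal G_\infty$.

By (11), we can fix $\lambda\in(0,1]$ such that

$$f_0*q\in\mathcal F\quad\text{for every law }q\text{ with }e^{-4\lambda}\le\psi_q\le1.\tag{23}$$

For a finite symmetric measure $\nu$, let $P_\nu$ be the compound Poisson law with characteristic function $\exp\int(\cos tx-1)\nu(dx)$. Then (23) applies to $P_\nu$ whenever $\nu(\mathbb R)\le2\lambda$.

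Apply Lemma 3 with $K=\max(1,5/s)\sqrt{\ln n}$ and a constant $\theta$ chosen below. Put $g_i=\mathrm N(0,s^2)*p_i\in\mathcal U_n$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Cauchy's estimates, $\chi r$ and its first two derivatives are bounded by $C\theta^2$, with $C$ depending only on $\chi$. So its inverse Fourier transform $\kappa$ is real and even, with $|\kappa(x)|\le C\theta^2/(1+x^2)$. Choose $\theta$ so that $\int|\kappa|\le\lambda$. Since $\int\kappa=r(0)=0$,

$$(\chi r)(t/K)=\int(\cos tx-1)K\kappa(Kx)\,dx.$$

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of the measure $K\kappa(Kx)dx$. Define

$$f_1=f_0*P_{\nu_++\lambda(\delta_b+\delta_{-b})/2},\qquad f_2=f_0*P_{\nu_-}.$$

Both densities lie in $\mathcal F$ by (23). For $|t|\le K$,

$$\psi_{f_1}(t)=\psi_{f_2}(t)\exp\{\lambda(\cos bt-1)+r(t/K)\}.\tag{24}$$

We first bound the distance between the observed densities $h_i=f_i*g_i$. By (10) and (24), $\psi_{f_1}\psi_{p_1}=\psi_{f_2}\psi_{p_2}$ on $[-K,K]$. Let $k$ be the function with Fourier transform $\psi_k(t)=(1-\chi(2t/K))e^{-s^2t^2/2}$. This transform vanishes for $|t|\le K/2$ and equals $e^{-s^2t^2/2}$ for $|t|\ge K$. Hence $h_1-h_2=k*(f_1*p_1-f_2*p_2)$. By the Cauchy–Schwarz inequality and Parseval's identity,

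$$\int|h_1-h_2|\le2\int|k|\le C(\|\psi_k\|+\|\psi_k'\|)\le Ce^{-s^2K^2/10}\le Cn^{-5/2}.$$

Next we bound the distance between the targets. For large $n$ we have $1/b\le K$. If $T\le t\le1/b$, the exponent in (24) is at most $-(\lambda/3-2/D^2)b^2t^2\le-\lambda b^2t^2/4$. Since $|\psi_{f_2}(t)|\ge C_1t^{-\beta}$,

$$\|f_1-f_2\|^2\ge cb^4\int_T^{1/b}t^{4-2\beta}dt\ge c\,\rho(1/b).\tag{25}$$

Finally, Le Cam's two-point inequality gives, for every estimator,

$$\max_{i=1,2}\mathrm E_{f_i,g_i}\|\tilde f_n-f_i\|^2\ge\frac14\|f_1-f_2\|^2\Big(1-\frac n2\int|h_1-h_2|\Big).\tag{26}$$

As $1/b=K/(\theta D)$ is of order $\sqrt{\ln n}/\ln\ln n$, the lower bound follows. Theorem 1 supplies the matching upper bound. ∎

**Proof of Theorem 4.** The upper bound is Theorem 1. Since $\mathcal G_\infty\subset\mathcal G_R$, Theorem 3 gives the lower bound when $K_n=\sqrt{\ln n}/4$.

For large finite $R$ we use a sum of rare jumps. Examples of this kind show that a logarithmic factor is needed in normal approximation under zero-free conditions (Michelen and Sahasrabudhe (2019)). Put $M=\lceil R\rceil$ and $b=(\ln R)/(2R)$, and take $\lambda$ from (23). Let $q$ be the law of a sum of $M$ independent variables, each equal to $b$ and to $-b$ with probability $\lambda/(2M)$, and to $0$ otherwise. Then

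$$\psi_q(z)=\Big(1-\frac\lambda M(1-\cos bz)\Big)^M.$$

For $|z|<R$ we have $|1-\cos bz|\le2\sqrt R<M$, so $\psi_q$ has no zero there. The moment generating function of $q$ at $x$ is at most $e^{Mb^2x^2/2}$, and $Mb^2\le\sigma_0^2/2$ for large $R$. Hence $g_1=\mathrm N(0,\sigma_0^2/2)$ and $g_2=g_1*q$ both belong to $\mathcal G_R$.

On the real axis, $e^{-4\lambda}\le\psi_q(t)\le\exp\{\lambda(\cos bt-1)\}$. So $f_1=f_0*q$ and $f_2=f_0$ belong to $\mathcal F$ and satisfy (25). Moreover $f_1*g_1=f_2*g_2$. By (26), the minimax risk is at least $c\,\rho(R/\ln R)$ for every $n$. This is the required bound when $K_n=R/5$.

The same example shows that $f$ is not identifiable for large finite $R$. The classes $\mathcal G_R$ grow as $R$ decreases, so this holds for every finite $R$. ∎

## 4. Examples

*Errors with several sources.* For $\nu>-1/2$, the density proportional to $(1-x^2)^{\nu-1/2}$ on $(-1,1)$ has characteristic function proportional to $t^{-\nu}J_\nu(t)$, whose zeros are real (Watson (1944, Section 15.25)). This covers the arcsine, uniform and Epanechnikov laws. The Lee–Yang class is closed under scaling and convolution. So Theorem 1 applies to any sum of such errors, with or without a normal term, that respects the bounds $\sigma_0$ and $\tau$.

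*The condition on $\tau$.* By (3), every zero of a Lee–Yang law with variance at most $\sigma_0^2$ has modulus at least $\sqrt2/\sigma_0$. If $\sigma_0T<\sqrt2$, we may take $\tau=\sqrt2/\sigma_0$. Then $\mathcal G_\infty$ is the entire centred Lee–Yang class with variance at most $\sigma_0^2$.

When $|\psi_f|$ is bounded away from zero on $[-T,T]$, one can make $T$ as small as desired by changing $C_1$ and $C_2$. This applies to the examples of Meister (2006), namely self-convolved Laplace densities and Laplace mixtures with scales in a compact subset of $(0,\infty)$. These targets are symmetric, so their phase carries no information about their shape.

*Many small errors.* Normality is often justified by regarding the error as a sum of many small contributions. Suppose there are $M$ independent symmetric contributions $\xi$, each bounded by $\sigma_0/\sqrt M$, with arbitrary unknown laws. Then the first line of (2) holds. Furthermore,

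$$\operatorname{Re}\mathrm Ee^{i(x+iy)\xi}=\mathrm E\cos(x\xi)\cosh(y\xi)>0\qquad\text{for }|x|<\pi\sqrt M/(2\sigma_0).$$

So the error lies in $\mathcal G_R$ with $R=\pi\sqrt M/(2\sigma_0)$. By Theorem 1, the estimator built with this $R$ attains the rates of row (ii) as soon as $M$ is at least of order $\ln n$.

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615-649.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2023). Strictly subgaussian probability distributions. arXiv:2308.01749.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309-340.

Butucea, C., Matias, C. and Pouet, C. (2008). Adaptivity in convolution models with partially known noise distribution. *Electron. J. Stat.* **2**, 897-915.

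Cannon, M. (1976). Blind deconvolution of spatially invariant image blurs with phase. *IEEE Trans. Acoust. Speech Signal Process.* **24**, 58-63.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184-1186.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. Ser. B* **78**, 231-252.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303-323.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35**, 1535-1558.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301-2323.

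Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65**, 139-165.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance. *Statist. Sinica* **16**, 195-211.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16**, 63-76.

Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* **7**, 307-330.

Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* **41**, 1-9.

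Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* **80**, 236-241.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*. 2nd edition. Cambridge University Press.
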